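# A short proof of adaptive guaranteed-performance consensus for linear multiagent systems on connected undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Yang, Liu and Zheng proved that a positive definite solution of a Riccati inequality yields an edge-adaptive protocol which brings identical linear agents on a connected undirected graph to consensus, with a bound on a positive definite quadratic cost. Their theorem assumes that all adaptive weights remain bounded. We derive it, with the same gains and the same bound, from a single scalar differential inequality. No Laplacian spectrum, invariance principle or Barbalat lemma is needed. The same inequality shows that the boundedness assumption always holds, and it gives the exact gap between cost and bound when the Riccati inequality is an equation. Their leader-follower theorem follows in the same way under its original assumption of bounded weights. An example shows that in that case the assumption cannot be dropped.

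*Keywords:* multiagent systems, adaptive consensus, guaranteed performance, dissipation inequality.

## 1. Introduction

A consensus protocol is called completely distributed if its gains can be chosen without knowing the interaction graph. A common way to achieve this is to let the weight of each edge grow with the disagreement across it, as in DeLellis et al. [3]. For general linear agents on a connected undirected graph, Li et al. [4, Theorem 1] proved that such a protocol reaches consensus and that the edge weights converge. Their proof diagonalizes the Laplacian and ends with LaSalle's principle. Shafi and Arcak [5] proved output synchronization for bounded solutions of a class of nonlinear agents, using the algebraic connectivity and Barbalat's lemma. Neither result bounds a cost.

Xi et al. [1] added a performance guarantee. Their main result, [1, Theorem 1], gives consensus together with a bound on the integrated disagreement of all pairs of agents. It assumes that the weights are bounded, including the virtual weights attached to pairs that are not neighbors. The proof splits the dynamics in an eigenbasis of the initial Laplacian, builds a three-part Lyapunov function containing the limits of the weights, and then estimates the cost in a second computation. The extension to switching graphs in [2] follows the same plan. Two questions arise: (i) how much of this construction does the theorem need, and (ii) must boundedness be assumed?

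This paper answers both. The coupling term in the derivative of the disagreement energy already has the right sign, so it need not be cancelled or diagonalized. Discarding it leaves a nonincreasing scalar function, from which the cost bound and consensus follow together. This proves the theorem as stated in [1]. Retaining the term shows that the weights are bounded on every connected undirected graph.

Compared with the proofs above, the argument is simpler in three respects. First, it uses no eigenvalues or eigenvectors of the graph. Second, cost and consensus come from the same inequality. Third, convergence rests only on the fact that an integrable function with a limit at infinity has limit zero.

Several ingredients are borrowed. The protocol and the form of the bound are from [1]. Centering at the mean and pairing terms along edges appear in [4, 5]. Boundedness of the edge weights is known from [4], and the completed square in our last step is the Lyapunov function of [4, 5]. Integrating a gain against its own derivative is a classical device of high-gain adaptive control [6], and the path estimate is a crude form of a standard one [7]. All of these steps are proved below, and no cited result is used in the proofs.

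Section 2 treats the leaderless case and Section 3 the leader-follower case. Section 4 gives two examples that can be checked by hand, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\mathbf 1_N$ is the all-ones vector. We write $\Pi=I_N-N^{-1}\mathbf 1_N\mathbf 1_N^T$ and $x=[x_1^T,\dots,x_N^T]^T$. Matrix inequalities refer to symmetric matrices and the semidefinite order.

## 2. Leaderless guaranteed-performance consensus

This section recalls the setting of [1] and then proves the main theorem.

### 2.1. Problem description for the leaderless case

Let $G$ be a connected undirected graph on $\{1,\dots,N\}$, where $N\ge2$. Write $E$ for its edge set and $N_i$ for the set of neighbors of $i$. A sum $\sum_E$ counts each edge $\{i,k\}$ once. The agents obey

$$
\dot x_i=Ax_i+Bu_i,\qquad A\in\mathbb R^{d\times d},\quad B\in\mathbb R^{d\times p},\tag{1}
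$$

under the protocol

$$
u_i=K_u\sum_{k\in N_i}w_{ik}(x_k-x_i),\qquad \dot w_{ik}=(x_k-x_i)^TK_w(x_k-x_i),\tag{2}
$$

with $K_w\ge0$ and $w_{ik}(0)=w_{ki}(0)>0$. A weight is attached to every pair $i\ne k$. It is called *virtual* if $\{i,k\}\notin E$, and in that case it does not act on the agents. All weights remain symmetric, positive and nondecreasing. For a given $Q>0$, the cost is

$$
J_r=\frac1N\sum_{i=1}^N\sum_{k=1}^N\int_0^\infty (x_k-x_i)^TQ(x_k-x_i)\,dt .\tag{3}
$$

**Definition 1.** A solution of (1)–(2) achieves *guaranteed-performance consensus with bound $J_r^*$* if it exists for all $t\ge0$, if $x_i-x_k\to0$ for all $i,k$, and if $J_r\le J_r^*<\infty$.

### 2.2. Criterion and proof for the leaderless case

Let $\bar x=N^{-1}\sum_ix_i$ and $z_i=x_i-\bar x$. Symmetry of the weights gives $\sum_iu_i=0$, so $\dot{\bar x}=A\bar x$ and $\dot z_i=Az_i+Bu_i$. For any symmetric $M$, expanding the quadratic forms gives

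$$
\sum_i z_i^TMz_i=\frac1N\sum_{i<k}(x_k-x_i)^TM(x_k-x_i)=x^T(\Pi\otimes M)x.\tag{4}
$$

The following is [1, Theorem 1], with boundedness of the weights moved from the assumptions to the conclusion.

**Theorem 1.** *In the setting of Section 2.1, let $\gamma>0$ and $P>0$ satisfy*

$$
PA+A^TP-\gamma PBB^TP+2Q\le0,\tag{5}
$$

*and take $K_u=B^TP$ and $K_w=PBB^TP$. Then, for every initial state, all weights are bounded and the solution achieves guaranteed-performance consensus with bound*

$$
J_r^*=x^T(0)(\Pi\otimes P)x(0)+\gamma\int_0^\infty x^T(\Pi\otimes PBB^TP)x\,dt .
$$

**Proof.** The closed loop is a polynomial differential equation, so it has a unique maximal solution, on an interval $[0,T)$.

*Step 1: the inequality.* With $y_i=B^TPz_i$, protocol (2) reads

$$
u_i=\sum_{k\in N_i}w_{ik}(y_k-y_i),\qquad \dot w_{ik}=\|y_k-y_i\|^2 .
$$

Put

$$
V(t)=\sum_iz_i^TPz_i,\qquad J(t)=2\int_0^t\sum_iz_i^TQz_i\,ds,\qquad S(t)=\int_0^t\sum_i\|y_i\|^2\,ds .
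$$

By (4), we have $\dot S=N^{-1}\sum_{i<k}\dot w_{ik}$ and, if $T=\infty$, also $J_r=J(\infty)$ and $J_r^*=V(0)+\gamma S(\infty)$. Differentiate $V$, apply (5) to each $z_i$, and combine the two terms that belong to each edge:

$$
\dot V+\dot J-\gamma\dot S\;\le\;2\sum_iy_i^Tu_i\;=\;-2\sum_Ew_{ik}\dot w_{ik}\;\le\;0.\tag{6}
$$

*Step 2: cost and consensus.* Suppose, as in [1], that all weights are bounded on $[0,T)$. Then $S$ is bounded. Also $T=\infty$, because $x$ solves a linear equation with bounded coefficients. By (6), the function $F=V+J-\gamma S$ is nonincreasing. Hence $J(t)\le V(0)+\gamma S(t)$, and so $J_r\le J_r^*<\infty$.

The functions $F$, $J$ and $S$ are monotone and bounded, so $V=F-J+\gamma S$ has a limit. Since $Q>0$, there is a constant $\kappa$ with $0\le V\le\kappa\dot J$. Thus $V$ is integrable and its limit is zero. As $P>0$, every $z_i$ tends to zero, which is consensus.

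*Step 3: the weights are bounded.* Any two agents are joined by a simple path with at most $N-1$ edges. The Cauchy–Schwarz inequality along this path gives

$$
\dot w_{jl}=\|y_j-y_l\|^2\le(N-1)\sum_E\dot w_{ik}\qquad\text{for all } j\neq l.\tag{7}
$$

Summing over the $N(N-1)/2$ pairs gives $\gamma\dot S\le2c\sum_E\dot w_{ik}$, where $c=\gamma(N-1)^2/4$. Then (6) yields

$$
\frac{d}{dt}\Big(V+\sum_E(w_{ik}-c)^2\Big)\le0 .
$$

So the edge weights are bounded on $[0,T)$. Integrating (7) bounds the virtual weights as well. $\square$

Inequality (6) also measures how conservative the bound is.

**Corollary 1.** *Under the assumptions of Theorem 1, $x_i(t)-e^{At}\bar x(0)\to0$ for every $i$, and*

$$
J_r\le J_r^*-\sum_E\big(w_{ik}(\infty)^2-w_{ik}(0)^2\big).\tag{8}
$$

*If (5) holds with equality, then so does (8).*

**Proof.** The first claim, which is [1, Corollary 2], restates $z_i\to0$. For (8), integrate (6) over $[0,\infty)$, keeping the sum over $E$, and use $V(\infty)=0$. If (5) is an equation, then so is the first relation in (6). $\square$

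**Remark 1.** Steps 1 and 2 alone prove the theorem in the form given in [1], and they do not use connectedness. Up to an additive constant, the Lyapunov function of [1] is

$$
V-\gamma S+\sum_E\big(w_{ik}-w_{ik}(0)\big)^2 .
$$

Its last term replaces the current Laplacian by the initial one, which is then diagonalized. Since the coupling is nonpositive for all positive weights, this term and the diagonalization can be omitted together. The constant $c$ of Step 3 enters neither the gains nor $J_r^*$.

## 3. Leader-follower guaranteed-performance consensus

This section obtains the second theorem of [1] from the same argument.

### 3.1. Problem description for the leader-follower case

Agent 1 is the leader, with $\dot x_1=Ax_1$. The followers $i=2,\dots,N$ obey (1) and interact over an undirected graph with edge set $E_f$. Let $l_i=1$ if follower $i$ receives the leader's state, and $l_i=0$ otherwise. In this section, sums over agents run over the followers. With $\xi_i=x_i-x_1$, the protocol of [1] is

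$$
u_i=-l_iw_{i1}K_u\xi_i+K_u\sum_{k:\{i,k\}\in E_f}(\xi_k-\xi_i),\qquad \dot w_{i1}=\xi_i^TK_w\xi_i,\qquad w_{i1}(0)=1.\tag{9}
$$

For a given $Q>0$, the cost is

$$
J_l=\int_0^\infty\Big(\sum_il_i\,\xi_i^TQ\xi_i+\frac1{N-1}\sum_{i,k}(\xi_k-\xi_i)^TQ(\xi_k-\xi_i)\Big)dt.\tag{10}
$$

**Definition 2.** A solution achieves *leader-follower guaranteed-performance consensus with bound $J_l^*$* if it exists for all $t\ge0$, if every $\xi_i\to0$, and if $J_l\le J_l^*<\infty$.

### 3.2. Criterion and proof for the leader-follower case

The next statement is [1, Theorem 2], with its standing assumption written out. The quadratic forms that [1] expresses through the Laplacian of a star appear here as sums over the $\xi_i$.

**Theorem 2.** *Let $\gamma_l>0$ and $R>0$ satisfy $RA+A^TR-\gamma_lRBB^TR+3Q\le0$, and take $K_u=B^TR$ and $K_w=RBB^TR$. Consider a maximal solution along which every $w_{i1}$ is bounded, including those with $l_i=0$. This solution achieves leader-follower guaranteed-performance consensus with bound*

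$$
J_l^*=\sum_i\xi_i^T(0)R\xi_i(0)+\gamma_l\int_0^\infty\sum_i\|B^TR\xi_i\|^2\,dt .
$$

**Proof.** Put $y_i=B^TR\xi_i$ and

$$
V=\sum_i\xi_i^TR\xi_i,\qquad J=3\int_0^t\sum_i\xi_i^TQ\xi_i\,ds,\qquad S=\int_0^t\sum_i\|y_i\|^2\,ds=\sum_i(w_{i1}-1).
$$

Since $\dot\xi_i=A\xi_i+Bu_i$, the Riccati inequality gives

$$
\dot V+\dot J-\gamma_l\dot S\le2\sum_iy_i^Tu_i=-2\sum_il_iw_{i1}\|y_i\|^2-2\sum_{E_f}\|y_k-y_i\|^2\le0 .
$$

The weights and $S$ are bounded, so Step 2 of the preceding proof applies, with $\xi_i,R,\gamma_l$ in place of $z_i,P,\gamma$. It shows that the solution is global, that every $\xi_i\to0$, and that $J(\infty)\le J_l^*<\infty$.

Finally, with $\sigma=\sum_i\xi_i$, the integrand of (10) equals

$$
\sum_i(l_i+2)\,\xi_i^TQ\xi_i-\frac{2}{N-1}\,\sigma^TQ\sigma\;\le\;\dot J .
$$

Hence $J_l\le J(\infty)$. $\square$

**Remark 2.** Step 3 has no general counterpart here, because the edges between followers do not adapt. Section 4.2 shows that the boundedness assumption is needed even when every follower is connected to the leader by a path.

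## 4. Examples

Both examples have $d=p=1$ and $B=Q=1$.

### 4.1. An example for the leaderless case

Take two agents joined by an edge, with $A=0$, $P=1$ and $\gamma=2$, so that (5) is an equation. Let $x_1(0)=4$, $x_2(0)=0$ and $w_{12}(0)=1$. The difference $\delta=x_1-x_2$ and the weight $w=w_{12}$ satisfy

$$
\dot\delta=-2w\delta,\qquad \dot w=\delta^2 .
$$

Thus $\delta^2+2w^2\equiv18$. Since $w\ge1$, we have $\delta\to0$ and therefore $w\to3$. It follows that $J_r=\int_0^\infty\delta^2dt=2$, while $V(0)=8$ and $S(\infty)=1$ give $J_r^*=10$. The gap is $8=3^2-1^2$, as Corollary 1 predicts.

### 4.2. An example for the leader-follower case

Take the path $1-2-3$, so that $l_2=1$ and $l_3=0$. Let $A=2$, $R=1$ and $\gamma_l=7$. The Riccati condition of Theorem 2 holds, since $4-7+3=0$. The closed loop is

$$
\dot\xi_2=(1-w_{21})\xi_2+\xi_3,\qquad \dot\xi_3=\xi_2+\xi_3,\qquad \dot w_{21}=\xi_2^2,\qquad \dot w_{31}=\xi_3^2 .
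$$

Solutions are global, because $\frac{d}{dt}(\xi_2^2+\xi_3^2)\le4(\xi_2^2+\xi_3^2)$. Start from $\xi_2(0)=\xi_3(0)=1$. As long as both errors are positive,

$$
\xi_2(t)\ge\exp\int_0^t(1-w_{21})\,ds>0,\qquad \xi_3(t)\ge e^t .
$$

So neither error ever reaches zero, and $\xi_3\to\infty$. Consensus fails for these gains. This does not contradict [1, Theorem 2], since $w_{31}$ is unbounded. It shows that the assumption there is a real restriction.

## 5. Conclusions

For identical linear agents on a connected undirected graph, the Riccati criterion of [1] follows from the single inequality (6). Its sign gives the cost bound and consensus. Its coupling term gives boundedness of the weights and, for the Riccati equation, the exact gap between cost and bound.

The leader-follower criterion follows from the same sign argument when its weights are bounded, and it can fail otherwise. The proofs rely on symmetric coupling, and directed graphs are not covered.
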